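\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Optimization With Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private optimization under linear \emph{equality} constraints with a private right-hand side, as when a network must deliver exactly what each node demands. The full solution then reveals the data. Often, however, each observer sees only a few variables. For network flow problems, and more generally for totally unimodular programs, we give an algorithm that satisfies all constraints with probability 1 and simultaneously protects every set of $k$ variables that any feasible algorithm could protect. Its noise, and the margin that it needs in the capacities, do not depend on the size of the problem. In $(k+1)$-edge-connected networks, the root mean squared noise on each edge is $O(\sqrt{k\ln(1/\delta)}/\epsilon)$, and we prove a matching lower bound for minimum-cost flow. For $k=1$, our bound is optimal including its leading constant.
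\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy~\cite{DMNS06} limits what the output of a computation reveals about any one person. When the output is a plan that will be carried out, it must also be feasible. Mu\~noz Medina, Syed, Vassilvitskii, and Vitercik~\cite{MSVV21} showed how to meet both requirements for constraints $\A x\le b(D)$, where $D$ is a private database. Their algorithm hides the data in the slack $b(D)-\A x$.

Many constraints have no slack. Flow must be conserved, and an order may have to be filled exactly. If $\A x=b(D)$, then anyone who sees $x$ can compute $b(D)$. More generally, privacy and feasibility are incompatible whenever two neighboring databases have disjoint feasible regions~\cite[Appendix B]{MSVV21}.

Consider, however, the example that motivates that paper. Pharmacies ship a drug to hospital branches, and the demand at each branch is sensitive. In Figure~\ref{fig:transport}, we require that each demand be met exactly. Carrying out a solution does not require publishing it. A courier needs to know the load on one route, and a pharmacy needs to know its own shipments. These partial views are still sensitive, since one new patient can change the optimal shipments along a long chain of routes. Yet they do not determine the demands.

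\begin{figure}[ht]
\[\begin{array}{lll}
\text{minimize} & \sum_{i,j}c_{ij}x_{ij}\\
\text{such that} & \sum_i x_{ij}=d_j(D) & \text{for each branch } j\\
& \sum_j x_{ij}=x_{0i}\le u_i & \text{for each pharmacy } i\\
& x\ge 0.
\end{array}\]
\caption{A transportation problem with exact private demands $d_j(D)$. It is a flow problem in which a depot, node $0$, sends $x_{0i}$ units to pharmacy $i$.}\label{fig:transport}
\end{figure}

To protect one given route, we can send a random amount of flow around a cycle through it. The difficulty is that one plan must protect all routes, and all small coalitions of routes, at once. If we use a cycle for each route, the noise accumulates on the edges that the cycles share. This leads to our central question:

\smallskip
\emph{Can we satisfy private equality constraints exactly, keep every small part of the solution private, and add noise that does not grow with the size of the problem?}

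\subsection{Results overview}

We answer this question affirmatively when $\A$ is totally unimodular and the objective is separable and concave. This class includes minimum-cost flow with linear or convex costs. Our algorithm tightens each capacity by a margin $s$, solves the tightened problem, and adds a random vector $\eta$ with $\A\eta=0$ and $\norm{\eta}_\infty\le s$. We assume that the tightened problem has a solution. Our main contribution is the construction of $\eta$.

Let $\Delta$ be the $\ell_1$-sensitivity of $b(D)$. An observer who sees a whole cut of a network learns the total demand behind it. Hence, if all demands are private, we can protect all sets of $k$ edges only if the network is $(k+1)$-edge-connected. We show that no other property of the graph is needed (see Theorem~\ref{thm:main}).

\begin{theorem}[Simplified upper bound]
In every $(k+1)$-edge-connected network, our algorithm returns a feasible flow whose restriction to any $k$ edges is $(\epsilon,\delta)$-differentially private. On every edge $e$,
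\[\sqrt{\E[\eta_e^2]}=O\left(\frac{\Delta}{\epsilon}\sqrt{k\ln\frac1\delta}\right)\qquad\text{and}\qquad |\eta_e|\le s=O\left(\frac\Delta\epsilon\sqrt{k\ln(2k)}\,\ln\frac k\delta\right).\]
\end{theorem}

Up to a constant, the first bound is the error of adding independent Gaussian noise to each edge and ignoring the constraints. No algorithm has a better guarantee, even if it may violate the constraints (see Theorem~\ref{thm:lb}).

\begin{theorem}[Simplified lower bound]
Let $\ee^{-k}\le\delta\le\epsilon^2/500$. There is a minimum-cost flow problem on a $(k+1)$-edge-connected network with the following property. If a mechanism is $(\epsilon,\delta)$-differentially private on every $k$ edges, then on some database and some edge, its root mean squared distance from the optimal flow is $\Omega\big(\frac\Delta\epsilon\sqrt{k\ln(1/\delta)}\big)$.
\end{theorem}

\paragraph{Arbitrary networks and matrices.} Without any connectivity assumption, our algorithm protects every set of $k$ variables that some feasible algorithm protects. The margin is $k^{O(\ln k)}\frac\Delta\epsilon\ln\frac1\delta$ for networks and $2^{O(k)}\frac\Delta\epsilon\ln\frac1\delta$ for totally unimodular matrices, where $k\ge2$. For general matrices with entries in $\{0,\pm1\}$, the error must grow polynomially with the size of the problem, even when $k=1$ (Example~\ref{ex:hadamard}).

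\paragraph{Single observers.} For $k=1$, a margin of $\frac\Delta\epsilon\big(\ln\big(\frac{\ee^\epsilon-1}{2\delta}+1\big)+1\big)$ suffices for every totally unimodular matrix. This is within an additive $3\Delta/\epsilon$ of what a network with two edges requires (Theorem~\ref{thm:single}).

\paragraph{Pure differential privacy.} If the whole solution is published, a feasible $(\epsilon,0)$-private mechanism can do no better than ignore its input~\cite[Appendix C]{MSVV21}. Partial views avoid this barrier. For problems whose only constraints are equalities, we obtain error $O(k\Delta/\epsilon)$ in $(k+1)$-edge-connected networks, which is also optimal (Appendix~\ref{app:pure}).

\subsection{Additional related research}

\paragraph{Private optimization with feasibility guarantees.} Benvenuti et al.~\cite{BBDH24,BBDH25} extend the approach of~\cite{MSVV21} to private constraint matrices, again by tightening inequalities. Other algorithms for private linear programming may violate some constraints~\cite{HRRU14,KMMST24,ENNV25}.

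The closest work is by Dvorkin et al.~\cite{DFVKP20}. They satisfy private equality constraints by adding noise from the kernel of the constraint matrix, as we do. They protect one query that is specified in advance, let the unreleased variables absorb the noise, and satisfy the inequalities with a prescribed probability. We protect all small views with one solution, satisfy every constraint with probability 1, and bound the noise independently of the size of the problem. Gao, Gong, and Yu~\cite{GGY22} also add noise from a kernel, but they treat the right-hand side as public.

\paragraph{Observers with partial views.} Our privacy notion is a coalition version of the marginal differential privacy of Kannan et al.~\cite{KMRR15}, with variables in place of agents. They study exchange markets without collusion, and their loss is polynomial in the number of types of goods. Connectivity thresholds are familiar from secure message transmission and network coding~\cite{DDWY93,CY11}. There, the noise is uniform over a finite field, so its magnitude is not an issue.

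\paragraph{Continual counting.} The flows on a path are partial sums of the demands. Releasing all $n$ partial sums privately requires $\ell_\infty$ error $\Omega(\ln^{3/2}n)$~\cite{BDL26}; see also~\cite{HL26}. Thus an error bound that is independent of $n$ is impossible under standard differential privacy, even if the constraints are dropped.

\paragraph{Sources of our techniques.} Our basic noise vector combines lattice dithering~\cite{ZF96} with unbiased controlled rounding~\cite{Cox87}. It is a randomized form of Tutte's passage from modular flows to bounded flows~\cite{Tut54}. Random modular circulations are also used to detect cuts~\cite{PT11}. Our use of three spanning trees comes from Jaeger's 8-flow theorem~\cite{Jae79}, and mixtures of triangular functions go back to P\'olya~\cite{Pol49}. Our lower bound combines a multiscale argument from selective prediction~\cite{Dru13,QV19} with group privacy, which we use as Steinke and Ullman~\cite{SU16} do.

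\section{Differential privacy definition}\label{sec:def}

Databases range over a public collection, and we write $D\sim D'$ if one is obtained from the other by adding a record. A mechanism maps $D$ to a random vector $x(D)\in\R^n$. It \emph{protects} a set $S\subseteq[n]$ if the restriction $x(D)_S$ is $(\epsilon,\delta)$-differentially private (DP). That is, for all $D\sim D'$ and all measurable $V\subseteq\R^S$,
\[\Pr[x(D)_S\in V]\le\ee^\epsilon\Pr[x(D')_S\in V]+\delta.\]
The mechanism does not know $S$, and $S$ does not depend on the output. Throughout, $\epsilon\in(0,1)$ and $\delta\le1/2$.

Given constraints $\A x=b(D)$, we call $S$ \emph{avoidable} if for all $D\sim D'$ there is a vector $p$ with $p_S=0$ and $\A p=b(D')-b(D)$. If $S$ is not avoidable, then the solution sets for some pair $D\sim D'$ have disjoint projections onto $S$, so no mechanism that satisfies the constraints can protect $S$. The following definition therefore asks for everything that is possible.

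\begin{definition}
A mechanism is \emph{$k$-wise $(\epsilon,\delta)$-DP} if it protects every avoidable set of at most $k$ variables.
\end{definition}

A \emph{network} is a connected directed multigraph with a distinguished depot node. Its matrix $\A$ is the node-edge incidence matrix without the depot's row, so $\ker\A$ is the space of \emph{circulations}. Cuts, cycles, and trees ignore edge directions. A set of edges is avoidable if its removal leaves the network connected. In particular, in a $(k+1)$-edge-connected network, a $k$-wise DP mechanism protects all sets of $k$ edges.

\section{Equality-constrained optimization}\label{sec:opt}

We consider problems of the form
\begin{equation}\label{eq:opt}
\max_{x\in\R^n}\left\{g(x):\A x=b(D),\ \ell\le x\le u\right\},
\end{equation}
where $\A\in\R^{m\times n}$ is totally unimodular and $g(x)=\sum_e g_e(x_e)$ with each $g_e:\R\to\R$ concave. The bounds $\ell$ and $u$ are public and may be infinite. The \emph{sensitivity} is $\Delta=\sup_{D\sim D'}\norm{b(D)-b(D')}_1$. A feasible point has \emph{margin} $s$ if $\ell+s\one\le x\le u-s\one$.

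\begin{assumption}\label{as:margin}
For every $D$, the function $g$ attains a maximum over the feasible points with margin $s$.
\end{assumption}

Let $y(D)$ be the maximizer with the smallest Euclidean norm, which is unique. Our algorithm returns
\begin{equation}\label{eq:alg}
x(D)=y(D)+\eta,
\end{equation}
where $\eta\in\ker\A$ is drawn independently of the data. The following lemma identifies what $\eta$ must hide. Its first part is a standard sensitivity property of flows~\cite{GV85}. We prove the lemma in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:stable}
If $D\sim D'$, then $\norm{y(D')-y(D)}_\infty\le\Delta$. If $S$ is avoidable, then $y(D')-y(D)$ agrees on $S$ with a vector $w\in\ker\A$ such that $\norm w_\infty\le2\Delta$.
\end{lemma}

We now state our main result, which we prove in Section~\ref{sec:noise}.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $\delta>0$. There are a margin $s$ and a mean-zero random vector $\eta\in\ker\A$, depending only on $\A,k,\Delta,\epsilon,\delta$, such that for all $e$,
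\[\sqrt{\E[\eta_e^2]}\le C\,\frac\Delta\epsilon\sqrt{k\ln\frac1\delta}\qquad\text{and}\qquad|\eta_e|\le s\le C\,\frac\Delta\epsilon\sqrt{k\ln(2k)}\,\ln\frac k\delta,\]
and such that under Assumption~\ref{as:margin}, the mechanism~\eqref{eq:alg} is $k$-wise $(\epsilon,\delta)$-DP. Here,
\begin{enumerate}
\item $C=\exp\big(O(\ln^2(2\lceil k/\lambda\rceil))\big)$ for a $\lambda$-edge-connected network, so $C=O(1)$ when $k=O(\lambda)$, and
\item $C=2^{O(k)}$ for any totally unimodular matrix.
\end{enumerate}
\end{theorem}

The margin controls the quality of the solution.

\begin{cor}\label{cor:quality}
The output $x(D)$ is feasible with probability 1. Suppose that $g$ is $L$-Lipschitz in the $\ell_\infty$-norm, that $x^*$ is optimal for~\eqref{eq:opt}, and that $x^\circ$ is a feasible point with margin $M\ge s$. Then with probability 1,
\[g(x^*)-g(x(D))\le\frac sM\big(g(x^*)-g(x^\circ)\big)+Ls.\]
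If $g$ is linear, then this bound holds in expectation without the term $Ls$.
\end{cor}

\begin{proof}
Feasibility follows from $\A\eta=0$ and $\norm\eta_\infty\le s$. The point $(1-\frac sM)x^*+\frac sMx^\circ$ has margin $s$, so concavity gives $g(y(D))\ge(1-\frac sM)g(x^*)+\frac sMg(x^\circ)$. Adding $\eta$ changes $g$ by at most $Ls$, and does not change the expectation of a linear function.
\end{proof}

\begin{example}[Transportation]
In Figure~\ref{fig:transport}, suppose that each branch has at least two suppliers and each pharmacy serves at most $d$ branches. The at most $d+1$ edges at a pharmacy form an avoidable set. For constant $d$, a margin of $O(\frac\Delta\epsilon\ln\frac1\delta)$ thus protects the view of every courier and every pharmacy, however large the network is. Assumption~\ref{as:margin} requires that there be a plan in which every route carries at least $s$ units and every pharmacy keeps $s$ units in reserve.
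\end{example}

\begin{example}[General matrices]\label{ex:hadamard}
Let $\mathbf H$ be an $N\times N$ Hadamard matrix and let $b(D)\in\{0,1\}^N$ be the indicator of $D\subseteq[N]$. Consider maximizing $-\norm z_1$ subject to $z+z'=b(D)$ and $z''=\mathbf Hz$. The optimum is $(0,b(D),0)$, and each variable $z'_i$ is avoidable. If $D$ is uniformly random and $z_i'$ is protected, then rounding $z_i'$ fails to recover $b(D)_i$ with probability at least $(1-\delta)/(1+\ee^\epsilon)$. Every feasible $1$-wise DP mechanism therefore has $\E[z_i^2]=\Omega(1)$ for all $i$. Since $\norm{z''}_2^2=N\norm z_2^2$, some variable has root mean squared error $\Omega(\sqrt N)$.
\end{example}

For $k=1$, we obtain the optimal leading constant. The proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:single}
Let $\delta>0$ and $s=\frac\Delta\epsilon\big(\ln\big(\frac{\ee^\epsilon-1}{2\delta}+1\big)+1\big)$.
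\begin{enumerate}
\item For every totally unimodular $\A$, there is a mean-zero $\eta\in\ker\A$ with $\norm\eta_\infty\le s$ such that under Assumption~\ref{as:margin}, the mechanism~\eqref{eq:alg} is $1$-wise $(\epsilon,\delta)$-DP.
\item There is a problem with two edges on which this mechanism has expected objective loss $s$, and every feasible $1$-wise $(\epsilon,\delta)$-DP mechanism has expected loss at least $s-3\Delta/\epsilon$ on some database.
\end{enumerate}
\end{theorem}

Finally, we show that the dependence on $k$ cannot be improved. We interpret $\ln(\epsilon/0)$ as $\infty$.

\begin{theorem}\label{thm:lb}
Let $k\ge1$, $\lambda\ge2$, $\Delta>0$, and $0\le\delta\le\epsilon/500$. There is a problem~\eqref{eq:opt} on a $\lambda$-edge-connected network, with infinite bounds, sensitivity $\Delta$, and unique optima $x^*(D)$, such that every $k$-wise $(\epsilon,\delta)$-DP mechanism, feasible or not, satisfies
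\[\sup_{D,e}\sqrt{\E\left[(x(D)_e-x^*(D)_e)^2\right]}\ge c\,\frac\Delta\epsilon\sqrt{k\min\left\{k,\ln\frac\epsilon\delta\right\}},\]
where $c>0$ is an absolute constant.
\end{theorem}

When the bounds are infinite, $y(D)$ is an optimal solution. Therefore, for $\delta\le\epsilon^2/500$, Theorems~\ref{thm:main}, \ref{thm:lb}, and~\ref{thm:pure} show that the optimal worst-case error over uncapacitated $(k+1)$-edge-connected networks is
\[\Theta\left(\frac\Delta\epsilon\sqrt{k\min\{k,\ln(1/\delta)\}}\right).\]

\begin{proof}[Proof sketch of Theorem~\ref{thm:lb}]
The network is a long path with parallel edges, and the optimal flows are partial sums of the demands. Any \emph{fixed} set of $k$ partial sums can be released with error polylogarithmic in $k$, so the proof must exploit the fact that all such sets are protected at once. An entropy argument finds a scale at which the mechanism's errors have almost the same empirical distribution on the two halves of a random interval. The observer samples $k/2$ edges from each half and pairs them up. The differences between paired errors then have nearly independent random signs. Adding records at the midpoint shifts all of these differences in the same direction, which the observer detects unless the errors are large. The full proof is in Appendix~\ref{app:proofs}.
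\end{proof}

\section{Noise construction}\label{sec:noise}

By Lemma~\ref{lem:stable}, the noise must hide every bounded kernel vector from every sparse linear test $v$. We measure how far such a test can move by the seminorm
\[\norm v_{\A}=\max\{\ip vw:w\in\ker\A,\ \norm w_\infty\le1\}.\]
For a graph or subgraph $G$, we write $\norm v_G$ for the same maximum over circulations supported on $G$. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries. We first find a bounded kernel vector with variance $2^{-O(k)}\norm v_\A^2$ in every $k$-sparse direction $v$. For networks, we then remove the exponential loss by passing to random subgraphs that contain few of the observed edges.

\subsection{Totally unimodular matrices}

Let $\Lambda=\ker\A\cap\Z^n$, which is a lattice of full rank in $\ker\A$. Draw $\theta$ uniformly from a fundamental parallelepiped of $\Lambda$. The polytope $\{z\in\ker\A:\lfloor\theta\rfloor\le z\le\lceil\theta\rceil\}$ contains $\theta$, and its vertices are integral by the Hoffman--Kruskal theorem~\cite[Chapter 19]{Sch86}. We can thus draw a vertex $r$ with $\E[r\mid\theta]=\theta$. Let $Z=\theta-r$.

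\begin{lemma}\label{lem:dither}
The vector $Z$ satisfies $\A Z=0$, $\norm Z_\infty\le1$, and $\E[Z]=0$. Moreover:
\begin{enumerate}
\item If coordinate $e$ is not identically zero on $\ker\A$, then $Z_e$ has density $(1-|z|)_+$.
\item If $v$ is $k$-sparse, then $\E[\ip vZ^2]\ge\norm v_\A^2/(8k^24^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three properties hold by construction. Let $I$ be a set of coordinates that are linearly independent as functions on $\ker\A$. Restriction to $I$ is a continuous surjective homomorphism from the torus $\ker\A/\Lambda$ to the torus $(\R/\Z)^I$, so it preserves the uniform distribution. Since $r$ is integral, $Z_I$ is uniform modulo $1$.

For the first claim, take $I=\{e\}$. The fractional part $\phi$ of $\theta_e$ is uniform. Given $\theta$, the variable $Z_e$ equals $\phi$ with probability $1-\phi$ and $\phi-1$ with probability $\phi$. This gives the stated density.

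For the second claim, let $I$ be a maximal independent subset of the support of $v$. Then $\ip vz=\ip{\tilde v}{z_I}$ on $\ker\A$ for some $\tilde v\in\R^I$, and $\norm v_\A\le k\norm{\tilde v}_\infty$. We may assume $\tilde v\neq0$. The slab
\[\left\{z\in[-1,1]^I:|\ip{\tilde v}z|\le2^{-k-1}\norm{\tilde v}_\infty\right\}\]
has volume at most $2^{|I|-1}2^{-k}\le\frac12$, and so does its image modulo $1$. Hence $Z_I$ lies outside the slab with probability at least $\frac12$, and $\E[\ip vZ^2]\ge\frac12\cdot4^{-k-1}\norm{\tilde v}_\infty^2$.
\end{proof}

\subsection{Networks}

A $2\lambda$-edge-connected multigraph has $\lambda$ edge-disjoint spanning trees~\cite{NW61,Tut61}. By doubling every edge, we see that a $\lambda$-edge-connected multigraph has $\lambda$ spanning trees such that each edge lies in at most two of them.

Given a spanning tree $T$ and an edge $f\notin T$, let $\chi^f\in\{0,\pm1\}^n$ be the circulation supported on $T\cup\{f\}$ with $\chi^f_f=1$. Every circulation $w$ equals $\sum_{f\notin T}w_f\chi^f$. This sum may have many terms, but a sparse test needs only a small part of it.

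\begin{lemma}\label{lem:tree}
Let $v$ be supported on $S$, and let $a_f=\ip v{\chi^f}$ for $f\notin T$. For every circulation $w$, there are weights $0\le\rho_f\le|w_f|$ such that
\[\sum_{f\notin T}\rho_f\le(|T\cap S|+1)\norm{w_S}_1\qquad\text{and}\qquad|\ip vw|\le\sum_{f\notin T}\rho_f|a_f|.\]
\end{lemma}

\begin{proof}
Contract the edges of $T\setminus S$. The resulting graph has $|T\cap S|+1$ nodes and the spanning tree $T\cap S$. The vectors $w$ and $\chi^f$ restrict to circulations on it. Write the restriction of $w$ as a positive combination of simple cycles, possibly loops, whose signs agree with those of $w$. Let $w'$ be the sum of the terms that meet $S$. Then $w'_S=w_S$ and $|w'|\le|w|$ coordinate-wise. These terms have total weight at most $\norm{w_S}_1$, and each has at most $|T\cap S|+1$ edges. Finally, $\ip vw=\ip v{w'}=\sum_{f\notin T}w'_fa_f$, so we can take $\rho_f=|w'_f|$.
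\end{proof}

This lemma lets us improve Lemma~\ref{lem:dither} for all networks.

\begin{lemma}\label{lem:quasi}
There is a function $\Gamma(k)=\exp(O(\ln^2(2k)))$ such that for each $k$, every connected multigraph $G$ has a random circulation $Z$ with $\norm Z_\infty\le1$ and $\E[\ip vZ^2]\ge\norm v_G^2/\Gamma(k)$ for all $k$-sparse $v$.
\end{lemma}

\begin{proof}
We use induction on $k$. Lemma~\ref{lem:dither} covers $k\le3$. Let $k\ge4$ and $k'=\lfloor2k/3\rfloor+1\le5k/6$.

If $e$ is a bridge, then all circulations vanish on $e$, and we contract it. If $\{e,f\}$ is a cut, then all circulations satisfy $z_e=\pm z_f$ with a fixed sign, and we contract $e$ and replace $v_f$ by $v_f\pm v_e$. Each operation is a bijection on circulations that preserves $\norm z_\infty$ and $\ip vz$, and $v$ remains $k$-sparse. We may therefore assume that $G$ is 3-edge-connected or has one node. In either case, it has three spanning trees such that each edge lies in at most two.

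Choose one of these trees $T$ uniformly. Form $H$ by adding each other edge to $T$ independently with probability $1/k$. Draw $Z$ from the distribution for $H$ and $k'$, extended by zero.

Fix a $k$-sparse $v$ with support $S$ and $\norm v_G>0$. With probability at least $\frac13$, we have $|T\cap S|\le k'-1$. In that case, Lemma~\ref{lem:tree} gives an edge $f\notin T$ with $|a_f|\ge\norm v_G/k^2$. With conditional probability at least $\frac1k(1-\frac1k)^k\ge\frac1{4k}$, we add $f$ and no other edge of $S\setminus T$. Then $v$ is $k'$-sparse on $H$, and $\norm v_H\ge|a_f|$. We can thus take $\Gamma(k)=12k^5\Gamma(k')$. The recursion has depth $O(\ln k)$.
\end{proof}

To reach the optimal rate, we use many circulations that are nearly edge-disjoint. The following definition lists what we need from them. We write $B_S$ for the rows of $B$ indexed by $S$.

\begin{definition}
Let $\gamma,\beta\ge1$. A random matrix $B$ with $\A B=0$ is a \emph{$(k,\gamma,\beta)$-mask} if each of its rows has $\ell_1$-norm at most $3$ and the following holds. For every $S$ with $|S|\le k$, there is a random matrix $X$, jointly distributed with $B$, such that
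\begin{enumerate}
\item $0\preceq X\preceq B_SB_S^\top$ and $X\preceq\beta\,\E[X]$ with probability 1, and
\item $w_Sw_S^\top\preceq\gamma\,\E[X]$ for every $w\in\ker\A$ with $\norm w_\infty\le1$.
\end{enumerate}
\end{definition}

The parameter $\gamma$ determines the variance of the noise, and $\beta$ determines how many samples of $B$ we need.

\begin{lemma}\label{lem:mask}
Let $1\le\lambda\le k$ and $h=\lceil k/\lambda\rceil$. Every $\lambda$-edge-connected network has a $(k,\gamma,\beta)$-mask with $\lambda$ columns, where $\gamma=O(kh^3\Gamma(7h))$ and $\beta=O(h^4\Gamma(7h))$.
\end{lemma}

\begin{proof}
Take spanning trees $T_1,\dots,T_\lambda$ such that each edge lies in at most two. Give each edge an independent uniform color in $[\lambda]$, and let $H_i$ consist of $T_i$ and the edges of color $i$. Draw $Z^i$ by applying Lemma~\ref{lem:quasi} to $H_i$ with sparsity $7h$, and let $B$ have columns $Z^1,\dots,Z^\lambda$. Each edge lies in at most three of the subgraphs, so each row has $\ell_1$-norm at most $3$.

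Fix $S$ with $|S|\le k$. Call an index $i$ \emph{light} if $|H_i\cap S|\le7h$, and let
\[X=\sum_{i\text{ light}}Z^i_S(Z^i_S)^\top.\]
Clearly $0\preceq X\preceq B_SB_S^\top$. To verify the other two inequalities, fix $v$ supported on $S$. Let $q_i=\E[\one_{\{i\text{ light}\}}\ip v{Z^i}^2]$ and $Q=\sum_iq_i=v_S^\top\E[X]v_S$.

Since $\sum_i|T_i\cap S|\le2k\le2h\lambda$, at least half of the trees satisfy $|T_i\cap S|\le4h$. Fix one of these with $q_i\le2Q/\lambda$, and define $a_f$ as in Lemma~\ref{lem:tree} with $T=T_i$. Let $F$ consist of the $\lambda$ edges outside $T$ with the largest values $|a_f|$, or all edges outside $T$ if there are fewer. Let $\tau=\sum_{f\in F}a_f^2$. By the choice of $F$, for any $c>0$,
\begin{equation}\label{eq:top}
\text{if }0\le\rho_f\le c\text{ for all }f\text{ and }\sum_f\rho_f\le c\lambda,\text{ then }\sum_f\rho_fa_f^2\le c\tau.
\end{equation}

We first bound $\tau$ in terms of $Q$. For $f\in F$, consider the event that $f$ is the only edge of $F$ with color $i$ and at most $2h$ edges of $S\setminus F$ have color $i$. These events are disjoint. By independence and Markov's inequality, each has probability at least $\frac1\lambda\cdot\frac1\ee\cdot\frac12\ge\frac1{6\lambda}$. On the event for $f$, we have $|H_i\cap S|\le4h+1+2h\le7h$ and $\norm v_{H_i}\ge|a_f|$. Lemma~\ref{lem:quasi} gives $q_i\ge\tau/(6\lambda\Gamma(7h))$, so
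\begin{equation}\label{eq:tau}
\tau\le12\,\Gamma(7h)\,Q.
\end{equation}

Next, let $w$ be a circulation with $\norm w_\infty\le1$. Its weights from Lemma~\ref{lem:tree} are at most $1$ and sum to at most $5hk\le5h^2\lambda$. By Cauchy--Schwarz and~\eqref{eq:top},
\[\ip vw^2\le5hk\sum_f\rho_fa_f^2\le25h^3k\,\tau.\]
Together with~\eqref{eq:tau}, this proves the bound on $\gamma$.

Finally, fix any outcome of the colors and the columns. For each light $j$, we have $\norm{Z^j_S}_1\le7h$. Applying Lemma~\ref{lem:tree} to $Z^j$, still with the tree $T$, gives weights $\rho^j_f\le|Z^j_f|$ that sum to at most $35h^2$. The combined weights $\rho_f=\sum_{j\text{ light}}\rho^j_f$ are at most $3$ and sum to at most $35h^2\lambda$. Therefore,
\[v_S^\top Xv_S=\sum_{j\text{ light}}\ip v{Z^j}^2\le35h^2\sum_f\rho_fa_f^2\le(35h^2)^2\tau.\]
Together with~\eqref{eq:tau}, this proves the bound on $\beta$.
\end{proof}

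\subsection{From masks to private noise}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B$ be a $(k,\gamma,\beta)$-mask with $p$ columns. Set
\[\delta_0=\frac\delta6,\qquad R=\left\lceil8\beta\ln\frac k{\delta_0}\right\rceil,\qquad\sigma=\frac{4\Delta}\epsilon\sqrt{\gamma\ln\frac2{\delta_0}},\qquad s=3\sigma\sqrt R\left(1+\sqrt{2\ln(2p)}\right).\]
Independently draw copies $B^1,\dots,B^R$ of $B$ and standard Gaussian vectors $\xi^1,\dots,\xi^R\in\R^p$. Let
\[\eta^0=\frac\sigma{\sqrt R}\sum_{j=1}^RB^j\xi^j.\]
We set $\eta=\eta^0$ if $\norm{\eta^0}_\infty\le s$, and $\eta=0$ otherwise. Then $\eta$ is symmetric, $\A\eta=0$, and $\E[\eta_e^2]\le9\sigma^2$.

We first show that truncation is rare, regardless of $n$. By the bound on the rows, $\norm{\eta^0}_\infty\le\frac{3\sigma}{\sqrt R}\sum_j\norm{\xi^j}_\infty$. This sum is a $\sqrt R$-Lipschitz function of the Gaussian vectors, and its mean is at most $R\sqrt{2\ln(2p)}$. By Gaussian concentration, $\Pr[\eta\ne\eta^0]\le\ee^{-R/2}\le\delta_0$.

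Now fix $D\sim D'$ and an avoidable $S$ with $|S|\le k$, and take $w$ from Lemma~\ref{lem:stable}. Given the masks, $\eta^0_S$ is Gaussian with covariance $\sigma^2\Sigma$, where $\Sigma=\frac1R\sum_jB^j_S(B^j_S)^\top\succeq\frac1R\sum_jX^j$. The matrix Chernoff bound~\cite{Tro12} states that if $Y^1,\dots,Y^R$ are independent matrices of dimension at most $k$ with $0\preceq Y^j\preceq\beta I$ and $\E[Y^j]=I$, then $\frac1R\sum_jY^j\succeq\frac12I$ except with probability $k\ee^{-R/(8\beta)}$. We apply it to $Y^j=\E[X]^{-1/2}X^j\E[X]^{-1/2}$ on the range of $\E[X]$. Except with probability $\delta_0$, we obtain $\Sigma\succeq\frac12\E[X]$, and hence
\[w_Sw_S^\top\preceq8\gamma\Delta^2\,\Sigma.\]
In that case, $w_S=\Sigma^{1/2}\alpha$ for some $\alpha$ with $\norm\alpha_2\le\Delta\sqrt{8\gamma}$.

The distributions $N(0,\sigma^2I)$ and $N(\alpha,\sigma^2I)$ satisfy the $(\epsilon,\delta_0)$-DP inequalities whenever $\sigma>\norm\alpha_2\sqrt{2\ln(1.25/\delta_0)}/\epsilon$~\cite[Theorem A.1]{DR14}, which holds here. So do their images under $\Sigma^{1/2}$. Averaging over the masks shows that $(y(D)+\eta^0)_S$ is $(\epsilon,2\delta_0)$-DP. Replacing $\eta^0$ by $\eta$ adds at most $(1+\ee^\epsilon)\delta_0\le4\delta_0$ to the second parameter, so $S$ is protected.

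It remains to choose the mask. Our parameters satisfy
\[\sigma=O\left(\frac\Delta\epsilon\sqrt{\gamma\ln\frac1\delta}\right)\qquad\text{and}\qquad s=O\left(\frac\Delta\epsilon\sqrt{\gamma\beta\ln(2p)}\,\ln\frac k\delta\right).\]
For a network, we apply Lemma~\ref{lem:mask} with $\min\{\lambda,k\}$ in place of $\lambda$. For a totally unimodular matrix, we use the single column $Z$ from Lemma~\ref{lem:dither}, with $X=Z_SZ_S^\top$. That lemma gives $\gamma=8k^24^k$. We can take $\beta=\gamma$ because $Z$ is itself a kernel vector with $\norm Z_\infty\le1$.
\end{proof}

When $k=O(\lambda)$, every step of this construction takes polynomial time in a model with real arithmetic.

\section{Conclusions}

Private equality constraints rule out publishing a solution, but they do not rule out carrying it out privately. For totally unimodular programs, one feasible solution can protect every avoidable set of $k$ variables, with noise that does not depend on the size of the program. For $(k+1)$-edge-connected networks, we determined the optimal error up to a constant factor.

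Two questions remain open. First, we do not know whether a polynomial dependence on $k$ is possible for all networks or all totally unimodular matrices. Second, our lower bound for growing $k$ concerns the distance from the optimal flow. Noise that is adapted to the costs might achieve a smaller loss in the objective.

\appendix

\section{Omitted proofs from Section~\ref{sec:opt}}\label{app:proofs}

We use the following standard consequence of the definition of privacy. If $S$ is protected and $D,D'$ are joined by $t$ neighboring steps, then
\begin{equation}\label{eq:group}
\Pr[x(D)_S\in V]\le\ee^{t\epsilon}\Pr[x(D')_S\in V]+\delta\,\frac{\ee^{t\epsilon}-1}{\ee^\epsilon-1}\le\ee^{t\epsilon}\big(\Pr[x(D')_S\in V]+t\delta\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Every vector in the kernel of a totally unimodular matrix is a positive combination of $\{0,\pm1\}$ kernel vectors whose nonzero entries agree with it in sign~\cite{Sch86}. For any $z\in\R^n$, apply this fact to the matrix $[\A\mid-I]$ and the vector $(z,\A z)$. Write $z=z^0+z^1$, where $z^0$ comes from the terms that vanish on the last $m$ coordinates. The other terms have total weight at most $\norm{\A z}_1$. Thus $\A z^0=0$ and $\norm{z^1}_\infty\le\norm{\A z}_1$, and both $z^0_e$ and $z^1_e$ lie between $0$ and $z_e$.

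Let $y=y(D)$, $y'=y(D')$, and $z=y'-y$. The points $y+z^0$ and $y'-z^0$ lie coordinate-wise between $y$ and $y'$, and their sum is $y+y'$. They are therefore feasible with margin $s$ for $D$ and $D'$, respectively. Since $g$ is separable and concave,
\[g(y+z^0)+g(y'-z^0)\ge g(y)+g(y'),\]
so both points are maximizers. For the same reason, $\norm{y+z^0}_2^2+\norm{y'-z^0}_2^2\le\norm y_2^2+\norm{y'}_2^2$. The maximizers of smallest norm are unique, so $z^0=0$ and $\norm z_\infty\le\Delta$.

If $S$ is avoidable, take $p$ with $p_S=0$ and $\A p=b(D')-b(D)$, and split it as $p^0+p^1$ in the same way. Then $p^1_S=0$, $\A p^1=\A z$, and $\norm{p^1}_\infty\le\Delta$. The vector $w=z-p^1$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\omega=\ln\big(\frac{\ee^\epsilon-1}{2\delta}+1\big)$, so that $s=\frac\Delta\epsilon(\omega+1)$.

\emph{Upper bound.} Let $\mu$ be the measure with density $\ee^{-t}$ on $(0,\omega)$ and an atom of mass $\ee^{-\omega}$ at $\omega+1$. Direct integration gives
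\[f(z):=\int(t-|z|)_+\,\mu(dt)=\begin{cases}\ee^{-|z|}&\text{if }|z|\le\omega\\ \ee^{-\omega}(\omega+1-|z|)_+&\text{otherwise,}\end{cases}\]
and $\int f=\int t^2\mu(dt)=2-\ee^{-\omega}$. Draw $Y$ from the distribution proportional to $t^2\mu(dt)$, independently draw $Z$ from Lemma~\ref{lem:dither}, and let $\eta=\frac\Delta\epsilon YZ$. Then $\E[\eta]=0$ and $\norm\eta_\infty\le s$.

Let $\{e\}$ be avoidable. If coordinate $e$ vanishes on $\ker\A$, then $y(D)_e=y(D')_e$ for all $D\sim D'$ by Lemma~\ref{lem:stable}. Otherwise, $tZ_e$ has density $(t-|z|)_+/t^2$, so $YZ_e$ has density $f/(2-\ee^{-\omega})$. By Lemma~\ref{lem:stable}, we must compare this density with its translates by at most $\epsilon$. For a measurable set $V$, let $F(a)=\int_Vf(z-a)\,dz$. Then
\[|F'(a)|\le F(a)+\int(|f'|-f)_+=F(a)+\ee^{-\omega}.\]
Hence $F(a)\le\ee^\epsilon F(0)+(\ee^\epsilon-1)\ee^{-\omega}$ for $|a|\le\epsilon$. After normalization, the additive term is $(\ee^\epsilon-1)/(2\ee^\omega-1)\le\delta$.

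\emph{Lower bound.} We sharpen the argument of~\cite{MSVV21}. Maximize $-x_2$ subject to $x_1+x_2=\Delta|D|$ and $x_2\ge0$. The optimal value is $0$, both edges are avoidable, and our mechanism has $\E[x_2]=s$.

Consider any feasible mechanism that protects the first edge, and let $|D|\ge\omega/\epsilon$. For an integer $1\le j\le\omega/\epsilon$, the event $x_1>\Delta(|D|-j)$ has probability $0$ after $j$ records are removed from $D$. On $D$ itself, this is the event $x_2<\Delta j$. By~\eqref{eq:group},
\[\Pr[x(D)_2<\Delta j]\le\frac{\ee^{j\epsilon}-1}{2(\ee^\omega-1)}\le\frac12\ee^{j\epsilon-\omega}.\]
Summing the complementary probabilities over $j$ gives
\[\E[x(D)_2]\ge\Delta\left(\left\lfloor\frac\omega\epsilon\right\rfloor-\frac1{2(1-\ee^{-\epsilon})}\right)\ge\frac\Delta\epsilon(\omega-2)=s-\frac{3\Delta}\epsilon.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
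By scaling, we may assume $\Delta=1$. The nodes are $0,1,\dots,N$, where $0$ is the depot, $N=2^q$, and $q$ is sufficiently large in terms of $k$ and $\epsilon$. There are $\lambda$ parallel edges from $i-1$ to $i$. One of them is free, and we denote its flow by $x_i$. Every other edge $e$ has $g_e(x_e)=-|x_e|$. Since $\lambda\ge2$, every set of free edges is avoidable.

We identify $d\in\Z_{\ge0}^N$ with the database $\{(i,j):1\le j\le d_i\}$, which has demand $d_i$ at node $i$. The unique optimal flow uses only free edges, and $x^*(d)_i=\sum_{j\ge i}d_j$. Let $\sigma$ be the supremum in the theorem. We may assume $\sigma\le k/\epsilon$, since otherwise we are done.

\emph{Small $k$.} Let $t_0=\lfloor1/\epsilon\rfloor$. Compare the empty database with the one that has $t_0$ records at node $1$, using the event $x_1>t_0/2$. Markov's inequality and~\eqref{eq:group} give
\[1-4\sigma^2/t_0^2\le\ee\,(4\sigma^2/t_0^2+1/500).\]
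Thus $\sigma\ge t_0/4\ge1/(8\epsilon)$, which proves the theorem for $k<200$.

\emph{Parameters.} From now on, $k\ge200$. Set
\[\kappa=\left\lfloor\frac k2\right\rfloor,\qquad\psi=\min\left\{\frac k{100},\ \frac12\ln\frac\epsilon{8\delta}\right\},\qquad t=\left\lfloor\frac\psi\epsilon\right\rfloor,\qquad\nu=\sqrt{2t\epsilon+6}.\]
Then $\psi\ge2$, and
\begin{equation}\label{eq:params}
1\le\psi/2\le t\epsilon\le\psi,\qquad t\ee^{t\epsilon}\delta\le\ee^{2\psi}\delta/\epsilon\le1/8,\qquad\nu^2\le k/20\le\kappa/4.
\end{equation}

\emph{Choosing a scale.} Draw $d$ uniformly from $\{0,\dots,M-1\}^N$, where $M$ is large. Define the integer errors $W_i=\lfloor x(d)_i\rfloor-x^*(d)_i$. They satisfy $\E[W_i^2]\le(\sigma+1)^2\le(9\sigma)^2$. Let $J$ be an independent uniform element of $[N]$, and let $J_1,\dots,J_q$ be the binary digits of $J-1$, starting with the most significant.

The integer variable $W_J$ has second moment at most $(9k/\epsilon)^2$, so its entropy is at most a number $\mathcal H$ that depends only on $k$ and $\epsilon$. By the chain rule for mutual information,
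\[\sum_{r=1}^qI(W_J;J_r\mid W,J_1,\dots,J_{r-1})=I(W_J;J\mid W)\le\mathcal H.\]
Fix an $r$ whose term is at most $\mathcal H/q$. The digits $J_1,\dots,J_{r-1}$ specify a random interval that is independent of $d$ and $W$. Let $P_0$ and $P_1$ be the empirical distributions of $W$ on its left and right halves. The chosen term is the expected Jensen--Shannon divergence between $P_0$ and $P_1$. By Pinsker's inequality, it is at least $\frac12\E[\mathrm{TV}(P_0,P_1)^2]$. Therefore, $\E[\mathrm{TV}(P_0,P_1)]\le\sqrt{2\mathcal H/q}$.

\emph{The test.} Independently draw $i_1,\dots,i_\kappa$ uniformly from the left half and $j_1,\dots,j_\kappa$ uniformly from the right half. Define $U\in\Z^\kappa$ by $U_a=W_{i_a}-W_{j_a}$. Define $\tilde U$ in the same way, except that the $j_a$ are also drawn from the left half. The distributions of $U$ and $\tilde U$ are within total variation distance $\kappa\sqrt{2\mathcal H/q}$. Given $W$ and the interval, the coordinates of $\tilde U$ are independent and symmetric. Let
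\[V=\{z\in\R^\kappa:\ip\one z>\nu\norm z_2\}.\]
Conditioning on the absolute values of the coordinates and applying Hoeffding's inequality to their signs gives $\Pr[\tilde U\in V]\le\ee^{-\nu^2/2}=\ee^{-t\epsilon-3}$.

\emph{Applying privacy.} Form $d'$ from $d$ by adding $t$ records at the last node of the left half. This raises each $x^*_{i_a}$ by $t$ and leaves each $x^*_{j_a}$ unchanged. Define $U'$ like $U$, using the errors on $d'$. Given the interval and the indices, the distributions of $d$ and $d'$ are within total variation distance $t/M$. The same therefore holds for $U$ and $U'$.

Now fix $d$, the interval, and the indices. The statistic
\[\Big(\lfloor x_{i_a}\rfloor-\lfloor x_{j_a}\rfloor-x^*(d)_{i_a}+x^*(d)_{j_a}\Big)_{a\in[\kappa]}\]
is a function of the flows on at most $k$ free edges. It equals $U$ when the mechanism runs on $d$, and $U'+t\one$ when it runs on $d'$. Applying~\eqref{eq:group} and averaging gives
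\[\Pr[U'+t\one\in V]\le\ee^{t\epsilon}\big(\Pr[U\in V]+t\delta\big).\]
We replace both $U$ and $U'$ by $\tilde U$ and use~\eqref{eq:params}. For $q$ and $M$ sufficiently large in terms of $k$ and $\epsilon$,
\begin{equation}\label{eq:half}
\Pr[\tilde U+t\one\in V]\le\ee^{-3}+\frac18+2\ee^k\left(\kappa\sqrt{\frac{2\mathcal H}q}+\frac tM\right)<\frac12.
\end{equation}

\emph{Bounding the error.} By conditional independence and symmetry, $\E[\ip\one{\tilde U}^2]=\E[\norm{\tilde U}_2^2]\le2\kappa(9\sigma)^2$. Let $\phi=9\sigma\sqrt{8\kappa}$. By Markov's inequality, both $|\ip\one{\tilde U}|$ and $\norm{\tilde U}_2$ are at most $\phi$ with probability at least $\frac12$. By~\eqref{eq:half}, some such outcome has $\tilde U+t\one\notin V$, and therefore
\[\kappa t-\phi\le\nu\,(\phi+t\sqrt\kappa).\]
Since $1\le\nu\le\sqrt\kappa/2$, this implies $\phi\ge\kappa t/(4\nu)$. Since $\nu^2\le8t\epsilon$, we conclude that
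\[9\sigma\ge\frac{\sqrt{\kappa\,t\epsilon}}{32\,\epsilon}.\]
The theorem follows because $t\epsilon\ge\psi/2=\Omega(\min\{k,\ln(\epsilon/\delta)\})$.
\end{proof}

\section{$(\epsilon,0)$-differentially private mechanisms}\label{app:pure}

When the bounds $\ell$ and $u$ are infinite, the noise need not be bounded, and $y(D)$ is an optimal solution of~\eqref{eq:opt}. In this case our constructions also give pure privacy.

\begin{theorem}\label{thm:pure}
Suppose that the bounds in~\eqref{eq:opt} are infinite and the maximum is always attained. There is a random $\eta\in\ker\A$ such that the mechanism~\eqref{eq:alg} is $k$-wise $(\epsilon,0)$-DP and $\sqrt{\E[\eta_e^2]}\le Ck\Delta/\epsilon$ for all $e$, with $C$ as in Theorem~\ref{thm:main}. For $k=1$, every coordinate that does not vanish on $\ker\A$ can be given exactly the Laplace distribution with scale $\Delta/\epsilon$.
\end{theorem}

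\begin{proof}
For $k=1$, take $\mu(dt)=\ee^{-t}\,dt$ on $(0,\infty)$ in the proof of Theorem~\ref{thm:single}. Then $f(z)=\ee^{-|z|}$.

For general $k$, we arrange that each view is a linear image of the Euclidean $K$-norm mechanism~\cite{HT10}. Let $B$ be the $(k,\gamma,\beta)$-mask used in the proof of Theorem~\ref{thm:main}, and let $\Sigma=\E[BB^\top]$. Independently draw $\zeta\sim N(0,\Sigma)$ and a chi-squared variable $Y$ with $k+1$ degrees of freedom. Set
\[\eta=\frac{2\Delta\sqrt\gamma}\epsilon\sqrt Y\,\zeta.\]
Then $\A\eta=0$ and $\E[\eta_e^2]\le36(k+1)\gamma\Delta^2/\epsilon^2$, which gives the stated error.

Fix $D\sim D'$ and an avoidable $S$ with $|S|\le k$, and take $w$ from Lemma~\ref{lem:stable}. Write $\Sigma_{SS}=PP^\top$ with $P\in\R^{S\times k}$. Since $w_Sw_S^\top\preceq4\Delta^2\gamma PP^\top$, we have $w_S=2\Delta\sqrt\gamma\,P\alpha$ for some $\alpha$ with $\norm\alpha_2\le1$. Moreover, $\eta_S$ is distributed as $\frac{2\Delta\sqrt\gamma}\epsilon P\sqrt Y\xi$, where $\xi$ is a standard Gaussian vector in $\R^k$. The density of $\sqrt Y\xi$ at $z$ is proportional to
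\[\int_0^\infty t^{-1/2}\exp\left(-\frac t2-\frac{\norm z_2^2}{2t}\right)dt=\sqrt{2\pi}\,\ee^{-\norm z_2}.\]
Translating by $\epsilon\alpha$ changes this density by a factor of at most $\ee^\epsilon$, so $S$ is protected.
\end{proof}

\end{document}
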